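# Weak chaos in UnICORNN: the typical growth rate of gradients under i.i.d. input noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent networks built from undamped Hamiltonian oscillators are designed to keep gradients under control on very long sequences. We determine how the gradients of the UnICORNN architecture of Rusch and Mishra grow with the sequence length $N$, when an arbitrary finite signal is followed by bounded i.i.d. noise with a non-degenerate bounded density. Consider an input-layer neuron with non-zero recurrent weight and positive restoring force. For almost every linearly stable time step, and however weak the noise, we prove that its gradients almost surely have size $\exp(N^{2/3+o(1)})$, while its largest hidden state has size $N^{1/3+o(1)}$. The loss gradient of a one-layer network of such neurons grows at the same rate as the neuron's gradients. Thus the Lyapunov exponent is zero, and yet the gradients explode faster than any polynomial. The proof combines a Diophantine analysis of the saturated neuron with energy estimates and a quantitative Furstenberg-type argument on a phase space of infinite volume.

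## 1. Introduction

The exploding and vanishing gradient problem (EVGP) is a basic obstacle to training recurrent neural networks (RNNs) on long sequences [16]. Backpropagation multiplies one Jacobian per time step, and such products tend to grow or decay exponentially.

Rusch and Mishra [18] proposed to address the EVGP with Hamiltonian structure. Their architecture, UnICORNN, consists of independent undamped nonlinear oscillators, integrated by a symplectic scheme. It preserves volume, can be run backwards in time, and performs very well on long sequences. In their Proposition 3.1 they state a gradient bound that is cubic in the time horizon. Its proof uses $(1+\gamma\Delta t)^n\le 1+2\gamma n\Delta t$, which requires $\gamma n\Delta t$ to stay bounded. So the question that motivates the architecture is left open: *how do the gradients of a fixed Hamiltonian RNN grow as the sequence becomes very long?*

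The usual tool is the Lyapunov exponent, but it cannot decide this question. Without damping, the state drifts to large amplitudes, where the activation is saturated most of the time and the Jacobian is nearly a rotation. The exponent turns out to be zero, which is compatible both with polynomial growth and with explosion.

We answer the question for noise-padded inputs, the type of input used in [18] to test long-term memory. Under assumptions (A1) and (A2) below, and for almost every time step, we show that almost surely
$$
\lim_{N\to\infty}\frac{\log\log\|\text{gradient at time }N\|}{\log N}=\frac23 .
$$
This holds for each input-layer neuron and for the loss of a one-layer network. The exponent does not depend on the weights or on the strength of the noise. We also show that the explosion generically reaches a second layer, and that the same rate governs the conditioning of the backward reconstruction of first-layer states.

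## 2. The RNN and its inputs

The neurons within a layer of UnICORNN do not interact. Each neuron of the first layer evolves by
$$
z_n=z_{n-1}-h\,[\sigma(wy_{n-1}+\xi_n)+\alpha y_{n-1}],\qquad y_n=y_{n-1}+hz_n. \tag{1}
$$
Here $\sigma=\tanh$, $h>0$ is the neuron's effective time step, and $\xi_n=\mathbf v\cdot\mathbf u_n+b$ is formed from the input $\mathbf u_n$, a weight vector $\mathbf v$ and a bias $b$. In higher layers, $\mathbf u_n$ is replaced by the vector $\mathbf y_n$ of the layer below. The parameters and the initial state are fixed. We assume the following.

**(A1)** $w\neq0$ and $0<\alpha h^2<4$. We define the *angle* $\theta\in(0,\pi)$ of the neuron by $2\cos\theta=2-\alpha h^2$.

**(A2)** The inputs $\mathbf u_1,\dots,\mathbf u_{n_0}$ are arbitrary and fixed. The later inputs are bounded and i.i.d. For $n>n_0$, the variable $\xi_n$ has a bounded density, which is bounded away from zero on some interval.

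The condition $0<\alpha h^2<4$ is the stability condition for the linear part of (1). It holds in all experiments of [18] that use $\alpha>0$. Assumption (A2) covers padding by uniform noise of any positive amplitude, provided $\mathbf v\ne0$.

### 2.1. Motivation and background

We first explain the exponent heuristically. In suitable linear coordinates $X=s+ip$, a step of (1) is a rotation by $\theta$ followed by a vertical kick proportional to $\sigma(s+\xi)$. Away from the vertical axis the activation is saturated, so the neuron ignores its input and tangent vectors merely rotate.

At amplitude $R$, the state comes close to that axis about once in $R$ steps. Each visit changes the amplitude by a random amount of order one. Reaching amplitude $R$ should therefore take $R^2$ visits, or $N=R^3$ steps. Each visit also applies a random shear to tangent vectors, so the logarithm of the gradient should be of order $R^2=N^{2/3}$.

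There are two difficulties. First, the saturated dynamics between visits is a piecewise rotation with many resonances. These could trap the state or carry it outwards faster than diffusion. Second, the same noise drives the orbit and the shears, and no stationary probability measure is available. Standard theorems on random matrix products therefore do not exclude cancellation between the shears.

### 2.2. Comparison with related work

Besides the gradient bound, [18] states a bound of order $N^{1/2}$ on the hidden states and argues that the architecture is not chaotic. Galimberti et al. [7] prove that the Jacobians of Hamiltonian networks have norm at least one, and show by example that they can be unbounded. The link between chaos and exploding gradients is studied in [13]. Recent discussions of instability in oscillatory and higher-order RNNs rely on measured Lyapunov exponents [14] or on frozen-time spectra [20]. Linear oscillatory models [19] avoid the issue by removing the nonlinearity from the recurrence. We know of no earlier proof of an almost sure growth rate strictly between polynomial and exponential for a nonlinear RNN.

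Furstenberg's theorem [6] has nonlinear versions [1, 3], and positive exponents are known for several random area-preserving maps [2, 4]. These results use a stationary probability measure. Stretched-exponential sensitivity, or *weak chaos*, is classical for intermittent interval maps [8, 11], whose derivatives cannot cancel. Stretched exponentials also occur for Schrödinger operators with independent potentials of prescribed decay [5]. In our problem the decay of the disorder is generated by the orbit itself.

We borrow several ideas. The saturated neuron is a piecewise rotation of the kind studied by Goetz and Quas [9], who also compare distant orbits with rational rotations. Obtaining expansion from an $L^2$ spectral gap goes back to [6, 22], and we combine it with the classical ping-pong argument. Our bound on outward transport is modeled on the series law for resistances [15] and on Saint-Venant energy estimates [21].

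## 3. Rigorous analysis of the long-time gradients

**On the growth of hidden states and their gradients.** Let $J_N=\partial(y_N,z_N)/\partial(y_0,z_0)$. We write $a_N=N^{\gamma+o(1)}$ if $\log a_N/\log N\to\gamma$. Our main result is proved in Appendices A–D.

**Theorem 3.1.** *There is a set $\Theta\subset(0,\pi)$ of full Lebesgue measure with the following property. Let the neuron (1) satisfy (A1) and (A2), with $\theta\in\Theta$. Then, for every initial state and every fixed $k\geq1$, almost surely*
$$
\max_{n\le N}|(y_n,z_n)|=N^{1/3+o(1)},\qquad \sum_{n\le N}\sigma'(wy_{n-1}+\xi_n)=N^{2/3+o(1)},
$$
*and each of the three quantities*
$$
\|J_N\|,\qquad \Big|\frac{\partial(y_N,z_N)}{\partial \xi_k}\Big|,\qquad \Big|\frac{\partial(y_N,z_N)}{\partial b}\Big|
$$
*equals $\exp(N^{2/3+o(1)})$.*

The set $\Theta$ does not depend on $w$, $\mathbf v$, $b$ or the noise. In particular, $\theta\in\Theta$ with probability one if $h$ is drawn from a density on the stable range, as at initialization in [18].

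**On the exploding gradient problem.** For a one-layer network, consider the loss
$$
\mathcal E^{(N)}=\frac1{2N}\sum_{n=1}^N\|\mathbf y_n-\bar{\mathbf y}_n\|^2 .
$$
The next three propositions are proved in Appendix E.

**Proposition 3.2.** *Suppose that every neuron of a one-layer UnICORNN satisfies the hypotheses of Theorem 3.1, and that the targets $\bar{\mathbf y}_n$ are deterministic and bounded. Then the gradient with respect to the trainable parameters almost surely satisfies*
$$
\|\nabla\mathcal E^{(N)}\|=\exp(N^{2/3+o(1)}).
$$
*For each neuron, $|\partial\mathcal E^{(N)}/\partial b|$ and $|\partial y_N/\partial b|$ obey the same law.*

Hence, for almost every fixed time step, however small, no polynomial gradient bound holds for all $N$. Saturation of the next layer does not hide this growth.

**Proposition 3.3.** *Suppose that every first-layer neuron satisfies the hypotheses of Theorem 3.1, and let $b$ be the bias of one of them. Let $\tilde y_n$ be the state of a second-layer neuron that satisfies (A1) and is connected to it by a non-zero weight. For almost every angle of the second neuron, almost surely*
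$$
\max_{n\le N}|\partial\tilde y_n/\partial b|\ge\exp(N^{2/3-o(1)}).
$$

**On vanishing gradients and invertibility.** UnICORNN saves memory by recomputing hidden states backwards from the last one. The same exponent governs this computation.

**Proposition 3.4.** *Under the hypotheses of Theorem 3.1, the following hold almost surely.*

1. *The smallest singular value of $J_N$ is $\exp(-N^{2/3+o(1)})$. Equivalently, the derivative of the reconstruction map $(y_N,z_N)\mapsto(y_0,z_0)$ has norm $\exp(N^{2/3+o(1)})$.*
2. *Fix $\varepsilon>0$. Run the recursion backwards from time $N$, with errors of size at most $\exp(-N^{2/3+\varepsilon})$ in the final state and in each step. Then the largest reconstruction error tends to zero as $N\to\infty$.*

## 4. Discussion

For noise-padded inputs, the undamped design removes exponential growth of gradients, but it does not give polynomial growth. The two $2/3$ exponents in Theorem 3.1 show why. Up to factors $N^{o(1)}$, the logarithm of the gradient equals the effective number of steps at which the neuron responds to its input. The growth is subexponential because the neuron responds at only a fraction $N^{-1/3+o(1)}$ of the steps.

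The results are asymptotic and concern fixed weights. We do not estimate the length at which this regime begins, and our results do not conflict with the experiments of [18]. We do not treat $\alpha=0$, exceptional angles or temporally dependent noise. At any depth, the full hidden-state Jacobian contains $J_N$ as a block and so inherits the lower bound. The exact growth rate of the loss gradient of a deep network remains open.

## References

[1] P. Baxendale. Lyapunov exponents and relative entropy for a stochastic flow of diffeomorphisms. *Probab. Theory Related Fields* 81, 1989.

[2] A. Blumenthal, J. Xue, L.-S. Young. Lyapunov exponents for random perturbations of some area-preserving maps including the standard map. *Ann. of Math.* 185, 2017.

[3] A. Carverhill. Furstenberg's theorem for nonlinear stochastic systems. *Probab. Theory Related Fields* 74, 1987.

[4] G. Del Magno, J. Lopes Dias, J. P. Gaivão. Lyapunov exponents and rigidity in random billiards and standard maps. arXiv:2601.08814.

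[5] F. Delyon, B. Simon, B. Souillard. From power pure point to continuous spectrum in disordered systems. *Ann. Inst. H. Poincaré Phys. Théor.* 42, 1985.

[6] H. Furstenberg. Noncommuting random products. *Trans. Amer. Math. Soc.* 108, 1963.

[7] C. Galimberti, L. Furieri, L. Xu, G. Ferrari-Trecate. Hamiltonian deep neural networks guaranteeing non-vanishing gradients by design. arXiv:2105.13205.

[8] P. Gaspard, X.-J. Wang. Sporadicity: between periodic and chaotic dynamical behaviors. *Proc. Natl. Acad. Sci. USA* 85, 1988.

[9] A. Goetz, A. Quas. Global properties of a family of piecewise isometries. *Ergodic Theory Dynam. Systems* 29, 2009.

[10] M. Herman. Sur la conjugaison différentiable des difféomorphismes du cercle à des rotations. *Publ. Math. IHÉS* 49, 1979.

[11] N. Korabel, E. Barkai. Pesin-type identity for weak chaos. arXiv:0808.1398.

[12] L. Kuipers, H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, 1974.

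[13] J. Mikhaeil, Z. Monfared, D. Durstewitz. On the difficulty of learning chaotic dynamics with RNNs. *NeurIPS*, 2022.

[14] C. Munigety. Between amnesia and chaos: a memory–stability–expressivity trilemma for trainable dissipative oscillator networks. arXiv:2606.09929.

[15] C. Nash-Williams. Random walk and electric currents in networks. *Proc. Cambridge Philos. Soc.* 55, 1959.

[16] R. Pascanu, T. Mikolov, Y. Bengio. On the difficulty of training recurrent neural networks. *ICML*, 2013.

[17] C. Pearcy. An elementary proof of the power inequality for the numerical radius. *Michigan Math. J.* 13, 1966.

[18] T. K. Rusch, S. Mishra. UnICORNN: A recurrent model for learning very long time dependencies. *ICML*, 2021. arXiv:2103.05487.

[19] T. K. Rusch, D. Rus. Oscillatory state-space models. *ICLR*, 2025.

[20] A. Salvador-Pomarol, A. Montanari, E. Miller, A. Motter, J. Cortés. Learning infinite context windows in recurrent architectures via spatial neural computing. arXiv:2610.10690.

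[21] R. Toupin. Saint-Venant's principle. *Arch. Rational Mech. Anal.* 18, 1965.

[22] A. Virtser. On products of random matrices and operators. *Theory Probab. Appl.* 24, 1979.

# Supplementary Material

Throughout, $c,C$ are positive constants that may depend on the neuron and the input law. We write $a\asymp b$ for $ca\le b\le Ca$.

## A. Normal form

Set
$$
s_n=w(y_n-hz_n),\qquad p_n=\frac{s_n\cos\theta-wy_n}{\sin\theta},\qquad X_n=s_n+ip_n,\qquad \kappa=\frac{wh^2}{\sin\theta}\ne0 .
$$
This is an invertible linear change of variables, and $s_{n+1}=wy_n$. By (1),
$$
s_{n+1}-2s_n\cos\theta+s_{n-1}=-wh^2\sigma(s_n+\xi_n).
$$
It follows that $s_n=\operatorname{Re}(e^{i\theta}X_{n-1})$ and
$$
X_n=T_{\xi_n}X_{n-1}:=e^{i\theta}X_{n-1}+i\kappa\,\sigma(s_n+\xi_n). \tag{2}
$$
For $\eta\in\{0,1\}$ we also consider
$$
Y_n=e^{i\theta}Y_{n-1}+i\kappa\,\sigma'(s_n+\xi_n)\big(\operatorname{Re}(e^{i\theta}Y_{n-1})+\eta\big). \tag{3}
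$$
Derivatives of $X_n$ with respect to an earlier state or input satisfy (3) with $\eta=0$. The derivative with respect to $b$ satisfies it with $\eta=1$.

Each $T_\xi$ is an area-preserving bijection of $\mathbb C$ that changes the modulus by at most $|\kappa|$. Each step of $Z_n=(X_n,Y_n)$ is a volume-preserving bijection of $\mathbb C^2$. For bounded $\xi$,
$$
\sigma'(s+\xi)\asymp e^{-2|s|},\qquad |\sigma(s+\xi)-\operatorname{sgn}s|\le Ce^{-2|s|}. \tag{4}
$$

We will prove the following statement. The set $\Theta$ is defined in Appendix B, and its elements are irrational multiples of $\pi$.

**Proposition A.1.** *Assume (A1), (A2) with $n_0=0$, and $\theta\in\Theta$. For every $Z_0$ with $(Y_0,\eta)\ne(0,0)$, almost surely*
$$
\max_{n\le N}|X_n|=N^{1/3+o(1)},\qquad \sum_{n\le N}e^{-2|s_n|}=N^{2/3+o(1)},\qquad \log|Y_N|=N^{2/3+o(1)} .
$$

Theorem 3.1 follows by conditioning on the inputs up to time $\max(k,n_0)$ and restarting there. The columns of the Jacobian and the derivative with respect to $\xi_k$ are non-zero at that time, because $\sigma'>0$ and each step is a diffeomorphism.

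By the next lemma and the Markov property, it suffices to prove Proposition A.1 for Lebesgue almost every $Z_0$.

**Lemma A.2.** *If $\theta/\pi$ is irrational and $(Y_0,\eta)\neq(0,0)$, the law of $Z_6$ is absolutely continuous.*

*Proof.* The map $(\xi_1,\dots,\xi_6)\mapsto Z_6$ is real analytic on $\mathbb R^6$. It suffices to find one point where it has rank four, since it is then a submersion almost everywhere.

Take $\xi_j=\epsilon_jt$ with $\epsilon_j=\pm1$, and let $t\to\infty$. The states stay bounded, and the derivative of each step with respect to $Z$ tends to multiplication by $e^{i\theta}$. Since $\sigma''=-2\sigma\sigma'$,
$$
\frac{\partial Z_6/\partial\xi_j}{\kappa\sigma'(s_j+\xi_j)}\longrightarrow(e_j,\,-2\epsilon_ja_je_j),\qquad e_j=ie^{i(6-j)\theta},\quad a_j=\operatorname{Re}(e^{ij\theta}Y_0)+\eta .
$$
The $e_j$ are pairwise non-parallel. At most two $a_j$ vanish, because a line meets a circle in at most two points. Choose four indices with $a_j\ne0$. By Laplace expansion, the determinant of the four limit vectors is a combination of the six products $\epsilon_j\epsilon_{j'}$ with non-zero coefficients. It is therefore non-zero for some choice of signs. ∎

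## B. The dynamics at large amplitude

Write $X_n=ir_ne^{2\pi i\phi_n}$, so that $s_n=-r_n\sin2\pi\phi_n$. Expanding (2) with (4) gives, for large $r_{n-1}$ and a suitable lift of the angle,
$$
r_n-r_{n-1}=F(\phi_n)+O\big(e^{-2|s_n|}+r_{n-1}^{-1}\big),\qquad F(\phi)=-\kappa\cos(2\pi\phi)\operatorname{sgn}(\sin2\pi\phi), \tag{5}
$$
$$
\phi_n-\phi_{n-1}=\frac\theta{2\pi}+\frac{\kappa|\sin2\pi\phi_n|}{2\pi r_{n-1}}+O(r_{n-1}^{-2}). \tag{6}
$$
In (6) we used $e^{-2|s_n|}|\sin 2\pi\phi_n|=O(1/r_n)$. The function $F$ has mean zero and bounded variation. The mean frequency at radius $r$ is
$$
\omega(r)=\frac\theta{2\pi}+\frac\kappa{\pi^2r}.
$$

### B.1. Good frequencies

For an integer $k\geq 2$, put $\ell=k^2$ and $\Lambda=\exp(\ell^{10})$. In this subsection and the next, $\|x\|$ is the distance from a real number $x$ to $\mathbb Z$. Call $\omega$ *good at scale $k$* if the following hold.

- **(G1)** There is a reduced fraction $a/q$ with $\Lambda\ell^{-9}\le q\le\Lambda\ell^{-8}$ and $|q\omega-a|\le1/q$.
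- **(G2)** For every mean-zero $f$ of bounded variation on $\mathbb R/\mathbb Z$, every $\phi$ and every $m\le\Lambda$, we have $|\sum_{j=1}^mf(\phi+j\omega)|\le\ell^{12}\,\mathrm{TV}(f)$.
- **(G3)** $\sum_{j\ge1}j^{-2}\|j\omega\|^{-1}\le\ell$.

Let $\Theta$ be the set of $\theta\in(0,\pi)$ with $\theta/\pi$ irrational such that, for all large $k$, good frequencies fill at least half of each of the two intervals $\frac\theta{2\pi}\pm[\frac1{2\Lambda},\frac1\Lambda]$.

**Lemma B.1.** *The set $\Theta$ has full measure.*

*Proof.* We bound the measure of the bad frequencies in $\mathbb R/\mathbb Z$.

Let $Q=\lfloor\Lambda\ell^{-8}\rfloor$. Dirichlet's theorem gives a reduced $a/q$ with $q\le Q$ and $|q\omega-a|\le1/Q$. The set where this happens with $q<\Lambda\ell^{-9}$ has measure at most $2\Lambda\ell^{-9}/Q\le C/\ell$.

The Denjoy–Koksma inequality [10] says that, for irrational $\omega$, the sum in (G2) is at most $\mathrm{TV}(f)$ when $m$ is a continued-fraction denominator $q_i$. Expand a general $m$ greedily in these denominators and use $q_{i+1}\|q_i\omega\|<1$. The sum is then at most $\mathrm{TV}(f)\,S(\omega)$, where
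$$
S(\omega)=\sum_{j\le\Lambda}\frac{\mathbf 1\{j\|j\omega\|\le1\}}{j\|j\omega\|}.
$$
Subadditivity of $x^{0.9}$ gives $\int S^{0.9}\le\sum_{j\le\Lambda}C/j\le C\ell^{10}$. So (G2) fails on a set of measure at most $C\ell^{-0.8}$. In the same way, the $0.9$-th moment of the sum in (G3) is at most $C\sum j^{-1.8}$, so (G3) fails on a set of measure at most $C\ell^{-0.9}$.

The bad set thus has measure $O(k^{-1.6})$. By Fubini's theorem, the average over $\theta$ of its proportion in either interval is also $O(k^{-1.6})$. Markov's inequality and the Borel–Cantelli lemma finish the proof. ∎

### B.2. Cells and sections

Fix $\theta\in\Theta$ and a large $k$, and let $R=R_k=|\kappa|\Lambda/\pi^2$. Then $\log R_{k+1}/\log R_k\to1$, and every negative power of $R_k$ is summable. Asymptotic notation now refers to $k\to\infty$. The letter $K$ denotes a quantity of the form
$$
K=\exp(C\ell^9)=R^{o(1)},
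$$
where $C$ may change from line to line.

The radii $r\in[R,2R]$ with $\omega(r)$ good have measure at least $cR$. Choose $\nu\ge cR\ell^{-19}$ of them at mutual distances at least $\ell^{19}$. For a chosen radius $r_*$, put $\omega_*=\omega(r_*)$, take $a/q$ from (G1), and define
$$
d=\frac{2\pi r_*}q,\qquad H=\frac{\pi^2r_*^2}{|\kappa|q^2}.
$$
Then $c\ell^8\le d\le C\ell^9$ and $H\asymp d^2$. For $|r-r_*|\le10H$,
$$
q\omega(r)-a=(q\omega_*-a)-\operatorname{sgn}(\kappa)\frac{r-r_*}{qH}+o(1/q). \tag{7}
$$
Let $A_t=\{x:||x|-r_*|\le tH\}$. We call $A=A_{10}$ a *cell*. The cells are disjoint. Each contains three boxes
$$
\Gamma=B(3,1),\quad\Gamma'=B(3,8),\quad\Gamma''=B(13,9),\qquad B(t,t')=\{s+ip:|s|\le td,\ |p-r_*|\le t'H\}.
$$
We call $\Gamma$ the *section* of the cell, and write $\Gamma_*$ for the union of all sections. In these boxes, $r=p+o(1)$ and $\phi=-s/(qd)+o(1/q)$.

**Lemma B.2.** *Fix a cell and any $\xi_1,\dots,\xi_q$ in the support of the noise. Let $\Phi=T_{\xi_q}\cdots T_{\xi_1}$. The following hold uniformly.*

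*(a) An orbit $X_0,\dots,X_q$ with $X_0\in A$ satisfies, for $m\le q$,*
$$
r_m=r_0+o(H),\qquad\phi_m=\phi_0+m\omega(r_0)+o(1/q).
$$
*It has $\sum_{m\le q}e^{-|s_m|}\le C$, and it visits $\Gamma'$ at most $C$ times.*

*(b) If $X_0\in A_{1/2}$, the orbit visits $\Gamma$.*

*(c) $\Phi(\Gamma')\subset\Gamma''$. For each $|s|\le3d$, the values $\operatorname{Re}\Phi(s+ip)$ with $|p-r_*|\le8H$ cover $[-3d,3d]$.*

*(d) On $\Gamma'$ we have $|\partial_p\operatorname{Re}\Phi|\asymp1/d$.*

*Proof.* (a) Since $q=o(R)$, all the radii are comparable to $R$. Suppose inductively that $|\phi_j-\phi_0-j\omega(r_0)|\le1/q$ for $j<m$. By (6), the same holds for $j=m$ with $2/q$ in place of $1/q$. By (7), each $\phi_j$ with $j\le m$ is then within $C/q$ of both $\phi_0+j\omega_*$ and $\phi_0+ja/q$.

The points $\phi_0+ja/q$, $1\le j\le q$, are equally spaced. This has two consequences. First, an arc of length $1/q$ contains at most $C$ of the $\phi_j$. This bounds the visits to $\Gamma'$, and it bounds $\sum_j e^{-|s_j|}$ because $|s_j|\ge cR\|2\phi_j\|$. Second, the arcs joining $\phi_j$ to $\phi_0+j\omega_*$ have bounded overlap. So replacing $\phi_j$ by $\phi_0+j\omega_*$ changes a sum $\sum_j f(\phi_j)$ by $O(\mathrm{TV}(f))$.

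Now (5) and (G2) give $|r_j-r_0|\le C\ell^{12}=o(H)$ for $j\le m$. The Fourier coefficients of $|\sin2\pi\phi|$ decay quadratically, so (G3) gives $\sum_{j=1}^m(|\sin2\pi\phi_j|-2/\pi)=O(\ell)$. Summing (6), we obtain
$$
|\phi_m-\phi_0-m\omega(r_0)|\le C\Big(\frac\ell R+\frac{q\ell^{12}}{R^2}\Big)\le\frac Cq\Big(\frac\ell d+\frac{\ell^{12}}{d^2}\Big)=o(1/q).
$$
This closes the induction.

(b) Choose $1\le m\le q$ with $\|\phi_0+ma/q\|\le1/(2q)$. By (a) and (7), $\|\phi_m\|\le(2+o(1))/q$ and $|r_m-r_*|\le(\frac12+o(1))H$. Hence $X_m\in\Gamma$.

(c) By (a) and (7), on $\Gamma'$ we have $\operatorname{Im}\Phi=p+o(H)$ and
$$
\operatorname{Re}\Phi(s+ip)=s-d\,q(q\omega_*-a)+\operatorname{sgn}(\kappa)\,d\,\frac{p-r_*}H+o(d).
$$
The first two terms total at most $4d$ in absolute value, and the third ranges over $[-8d,8d]$. Both claims follow, the second by continuity.

(d) Solve (3) with $\eta=0$ and $Y_0=i$, so that $Y_q=\partial_p\Phi$. Then $\zeta_j=e^{-ij\theta}Y_j$ satisfies
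$$
\zeta_j-\zeta_{j-1}=\kappa\sigma'(s_j+\xi_j)\operatorname{Re}(e^{ij\theta}\zeta_{j-1})\,ie^{-ij\theta}.
$$
By (6), $2\pi\phi_j=j\theta+O(1/d)$ modulo $2\pi$. Hence $|\sin j\theta|\le C(1+|s_j|)/d$. In the norm $|\zeta|_d=d|\operatorname{Re}\zeta|+|\operatorname{Im}\zeta|$, this gives
$$
|\operatorname{Re}(e^{ij\theta}\zeta)|\le C(1+|s_j|)\,|\zeta|_d/d,\qquad|ie^{-ij\theta}|_d\le C(1+|s_j|).
$$
By (4), $|\zeta_j-\zeta_{j-1}|_d\le Cd^{-1}e^{-|s_j|}|\zeta_{j-1}|_d$. Part (a) now yields $|\zeta_q-i|_d=O(1/d)$. Finally, (G1) gives $q\theta=2\pi a-4\kappa/d+O(1/q)$. Therefore
$$
\operatorname{Re}Y_q=\operatorname{Re}\zeta_q\cos q\theta-\operatorname{Im}\zeta_q\sin q\theta=(4\kappa+o(1))/d.\qquad∎
$$

## C. Energy estimates

Let $P$ be the Markov operator of either chain, $X_n$ or $Z_n$. For the second chain, we identify a set $U\subset\mathbb C$ with $U\times\mathbb C$. Integrals are taken with respect to Lebesgue measure, and $\|\cdot\|_U$ is the $L^2(U)$ norm. For real $g$, define
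$$
\mathcal Vg=P(g^2)-(Pg)^2\ge0,\qquad\mathcal D_U(g)=\int_U\mathcal Vg .
$$
We omit $U$ when it is the whole space. Since Lebesgue measure is invariant, $\mathcal D(g)=\|g\|^2-\|Pg\|^2$ for $g\in L^2$.

### C.1. What the noise controls

By (A2) and (4), the kick $\kappa\sigma(s+\xi)$ has density at least $c/\delta$ on an interval of length $2\delta$, where $\delta=c_0e^{-2|s|}\le1$.

**Lemma C.1.** *Let $g$ be bounded on $\mathbb C$, let $I$ be a bounded interval, and let $s,t\in\mathbb R$. Let $I^*$ be the $(|\kappa|+1)$-neighborhood of the convex hull of $I\cup(I+t)$. Then*
$$
\int_I|g(s+ip+it)-g(s+ip)|^2dp\le Ce^{4|s|}(1+|t|)(1+|I|)\int_{I^*}\mathcal Vg\big(e^{-i\theta}(s+ip)\big)\,dp .
$$

*Proof.* Write $g(p)$ for $g(s+ip)$, and let $V$ be the integral on the right. Let $I_0$ be the convex hull and $I_1$ its $1$-neighborhood. A variance is half the mean squared difference of two independent copies. So the density bound gives
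$$
\frac1\delta\int_{|u|\le\delta}\int_{I_1}|g(p+u)-g(p)|^2\,dp\,du\le CV .
$$
For $|u|\le\delta/2$, insert the value $g(p+u')$ and average over $|u'|\le\delta/2$. This gives $\int_{I_0}|g(p+u)-g(p)|^2dp\le CV$.

Split $t\neq 0$ into $n=\lceil2|t|/\delta\rceil$ equal steps $u$. The intervals $I+ju$, $0\le j<n$, overlap at most $1+4|I|/\delta$ times. By Cauchy–Schwarz, the left side of the claim is at most $Cn(1+4|I|/\delta)V$. ∎

Define the shear $S_\beta(X,Y)=(X,\,Y+i\beta(\operatorname{Re}Y+\eta))$.

**Lemma C.2.** *For $g\in L^2(\mathbb C^2)$ and $W>0$,*
$$
\|g\circ S_\beta-g\|^2_{\{|s|\le W\}}\le Ce^{8W}(1+\beta^2)\,\mathcal D(g).
$$

*Proof.* After the rotation, a step of the chain fixes $s$ and $\operatorname{Re}Y$. It translates $(p,\operatorname{Im}Y)$ by $\kappa\,(t,\,(1-t^2)(\operatorname{Re}Y+\eta))$, where $t=\sigma(s+\xi)$. Take the unitary Fourier transform in $(p,\operatorname{Im}Y)$, with dual variables $k_1,k_2$, and put $k_3=k_2(\operatorname{Re}Y+\eta)$. Then
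$$
\mathcal D(g)=\int\operatorname{Var}\big(e^{i\kappa(k_1t-k_3t^2)}\big)\,|\hat g|^2 .
$$
If $U$ is uniform on $[0,1]$, then $\operatorname{Var}(e^{i(\mu_1U+\mu_2U^2)})\ge c\min(1,|\mu|^2)$. Near $\mu=0$ this follows by Taylor expansion, since $1,U,U^2$ are linearly independent. Elsewhere the variance is continuous and positive, and it tends to $1$ at infinity by van der Corput's lemma.

The law of $t$ dominates a fixed multiple of the uniform law on an interval of length comparable to $\delta$. After rescaling, the variance in the integral is therefore at least $c\delta^4\min(1,k_3^2)$. The operator $g\mapsto g\circ S_\beta-g$ has multiplier $e^{i\beta k_3}-1$, whose squared modulus is at most $4(1+\beta^2)\min(1,k_3^2)$. ∎

### C.2. Transport through a cell

An orbit needs $q=R^{1-o(1)}$ steps to traverse a cell. The next lemma shows that this costs no factor of $q$.

**Lemma C.3.** *Let $g$ be bounded on $\mathbb C$, or in $L^2(\mathbb C^2)$. Let $0<\lambda\le1$, and suppose that $f=g-\lambda Pg$ vanishes on $A\setminus\Gamma$. Then there are $\xi_1,\dots,\xi_q$ in the support of the noise whose $q$-step map $\Psi$ (on $\mathbb C$ or $\mathbb C^2$, respectively) satisfies*
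$$
\|\lambda^qg\circ\Psi-g\|_{\Gamma'}^2\le C\big(\mathcal D_A(g)+\|f\|_\Gamma^2\big).
$$

*Proof.* We write $Z_j$ for either chain. Then
$$
\lambda^qg(Z_q)-g(Z_0)=\sum_{j<q}\lambda^{j+1}\big(g(Z_{j+1})-Pg(Z_j)\big)-\sum_{j<q}\lambda^jf(Z_j).
$$
The terms of the first sum are martingale differences. If $Z_0\in\Gamma'$, then by Lemma B.2(a) the orbit stays in $A$, and the second sum has at most $C$ non-zero terms. So the mean square of the left side is at most $C\sum_{j<q}\mathbb E(\mathcal Vg+f^2)(Z_j)$.

Integrate over $Z_0\in\Gamma'$. Since the maps preserve measure and the inputs are exchangeable, the result is $C\int(\mathcal Vg+f^2)\,n(x)$. Here $n(x)$ is the expected number of $j<q$ for which the *backward chain*
$$
X^*_j=T_{\xi_j}^{-1}\cdots T_{\xi_1}^{-1}x
$$
lies in $\Gamma'$. Read in reverse from its last such visit, a backward path is a forward orbit starting in $\Gamma'$. Hence $n\le C\mathbf 1_A$ by Lemma B.2(a). The claim thus holds on average over the inputs, and so for some choice of them. ∎

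### C.3. A Poincaré inequality and a spectral gap

**Proposition C.4.** *Let $g$ be bounded on $\mathbb C$, and suppose that $f=g-Pg$ vanishes on $A\setminus\Gamma$. If $\bar g$ is the mean of $g$ on $\Gamma$, then*
$$
\|g-\bar g\|_\Gamma^2\le K\big(\mathcal D_A(g)+\|f\|_\Gamma^2\big).
$$

*Proof.* Put $E=\mathcal D_A(g)+\|f\|_\Gamma^2$. Let $G(s)$ be the mean of $g(s+ip)$ over $|p-r_*|\le9H$. The cell is rotation invariant, and $|s|\le C\ell^9$ on $\Gamma''$. So Lemma C.1, averaged over $t$, gives $\|g-G\|_{\Gamma''}^2\le KE$.

Take $\Phi$ from Lemma C.3 with $\lambda=1$. It preserves area and maps $\Gamma'$ into $\Gamma''$. By the triangle inequality,
$$
\int_{\Gamma'}|G(\operatorname{Re}\Phi(s+ip))-G(s)|^2\,dp\,ds\le KE .
$$
Substitute $s'=\operatorname{Re}\Phi(s+ip)$ and use Lemma B.2(c) and (d). This gives
$$
\iint_{[-3d,3d]^2}|G(s')-G(s)|^2\,ds'\,ds\le KE .
$$
So $G$, and hence $g$, is within $(KE)^{1/2}$ of a constant in $L^2(\Gamma)$. The mean $\bar g$ is the best such constant. ∎

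For the chain that includes the gradient, no constant needs to be subtracted.

**Proposition C.5.** *Let $g\in L^2(\mathbb C^2)$ and $0<\lambda\le1$. If $f=g-\lambda Pg$ vanishes outside $\Gamma_*$, then*
$$
\|g\|_{\Gamma_*}^2\le K\big(\mathcal D(g)+\|f\|^2\big).
$$

*Proof.* Let $S=S_\beta$ with $\beta=\ell^{10}$. Fix a cell, take $\Psi$ from Lemma C.3, and put $S'=\Psi^{-1}S\Psi$. Both $S$ and $S'$ preserve each fiber $\{x\}\times\mathbb C$ and its area. Comparing $g$ with $\lambda^qg\circ\Psi$ gives
$$
\|g\circ S'-g\|_\Gamma\le2\|\lambda^qg\circ\Psi-g\|_\Gamma+\|g\circ S-g\|_{\Gamma''}. \tag{8}
$$

Fix $x\in\Gamma$. On its fiber, $\Psi$ is affine with linear part $D\Phi(x)$. So $S$ and $S'$ are affine shears along $e=i$ and $e'=D\Phi(x)^{-1}i$. Their linear parts are $Y\mapsto Y+\beta\det(Y,e)e$ and $Y\mapsto Y+\beta\det(Y,e')e'$. Moreover $\det(e,e')=\partial_p\operatorname{Re}\Phi(x)$, which is non-zero by Lemma B.2(d). Hence the fixed lines of the two shears meet. With the intersection as origin and $(e,e')$ as basis,
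$$
S(u,v)=(u-\gamma v,\,v),\qquad S'(u,v)=(u,\,v+\gamma u),\qquad|\gamma|=\beta|\det(e,e')|\ge c\ell\ge2 .
$$

Let $U=\{|u|<|v|\}$. The sets $S^jU$, $0\le j\le3$, are disjoint, so one of them carries at most a quarter of the integral of $g^2$ over the fiber. In the $L^2$ norm of the fiber, it follows that
$$
\|g\mathbf 1_U\|\le\tfrac12\|g\|+3\|g\circ S-g\| .
$$
The same holds for the complement of $U$, with $S'$ in place of $S$. Combining the two,
$$
(1-2^{-1/2})\|g\|\le3\|g\circ S-g\|+3\|g\circ S'-g\| .
$$
Square this, integrate over $x\in\Gamma$, and use (8) and Lemma C.3:
$$
\|g\|_\Gamma^2\le C\big(\|g\circ S-g\|_{\Gamma''}^2+\mathcal D_A(g)+\|f\|_\Gamma^2\big).
$$
Finally, sum over the cells and apply Lemma C.2 with $W=C\ell^9$. ∎

## D. Proof of Proposition A.1 and Theorem 3.1

Fix $0<\varepsilon<1/10$ and a square $\mathcal B\subset\mathbb C$ centered at the origin. Constants may now depend on both. Let $\tau$ be the first time that $X_n$ lies outside the disc $\mathbb D=\{|x|\le3R\}$, and let
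$$
M=\#\{0\le n<\tau:X_n\in\Gamma_*\}.
$$
Call an event at scale $k$ *negligible* if its probability, integrated over $Z_0\in\mathcal B\times\mathcal B$, is summable in $k$. By Borel–Cantelli, for almost every such $Z_0$, a negligible event almost surely occurs at only finitely many scales.

### D.1. The state escapes at least diffusively

**Lemma D.1.** *Outside a negligible event, $\tau\le R^{3+\varepsilon}$ and $\sum_{n<\tau}e^{-2|s_n|}\le2R^{2+\varepsilon}$.*

*Proof.* For $0\le f\le\mathbf 1_{\mathbb D}$ and $0<\lambda<1$, let $g(x)=\mathbb E_x\sum_{n<\tau}\lambda^nf(X_n)$. Then $g$ vanishes outside $\mathbb D$, and $g-f=\lambda\mathbf 1_{\mathbb D}Pg$. Hence
$$
\mathcal D(g)\le\|g\|^2-\|g-f\|^2\le2\int fg. \tag{9}
$$
Apply Lemma C.1 with $t=7R$, first with $I$ a side of $\mathcal B$ and then with $I=[-3R,3R]$. This gives
$$
\int_{\mathcal B}g^2\le CR\,\mathcal D(g),\qquad\int e^{-4|s|}g^2\le CR^2\,\mathcal D(g). \tag{10}
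$$

First take $f=\mathbf 1_{\mathbb D}$ and $\lambda=1-1/T$, where $T=R^{3+\varepsilon}$. Then $cT\,\mathbb P_x(\tau>T)\le g(x)\le T$. By (9) and (10), $\int_{\mathcal B}g^2\le CR^3T$. Therefore $\int_{\mathcal B}\mathbb P_x(\tau>T)\,dx\le CR^{-\varepsilon/2}$.

Next take $f=e^{-2|s|}\mathbf 1_{\mathbb D}\mathbf 1_{\{|s|\le\log R\}}$. Its support has area $O(R\log R)$. By (9), Cauchy–Schwarz and (10),
$$
\mathcal D(g)\le C\big(R^3\log R\cdot\mathcal D(g)\big)^{1/2}.
$$
So $\int_{\mathcal B}g^2\le CR^4\log R$, uniformly in $\lambda$. Let $\lambda\uparrow1$. By Markov's inequality, the event $\sum_{n<\tau}f(X_n)>R^{2+\varepsilon}$ is negligible. The terms with $|s_n|>\log R$ contribute at most $\tau R^{-2}$. ∎

### D.2. The state escapes at most diffusively

We first construct a cutoff across which all the flux passes through the section. Let $P^*\chi(x)=\mathbb E\,\chi(T_\xi^{-1}x)$, so that $P^*$ is the adjoint of $P$.

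**Lemma D.2.** *For each cell there is $\chi:\mathbb C\to[0,1]$, equal to $\mathbf 1_{\{|x|<r_*\}}$ outside $A_{1/4}$, such that $\psi=P^*\chi-\chi$ vanishes outside $\Gamma$. Moreover $|\psi|\le1$ and $\int\psi=0$.*

*Proof.* Run the backward chain from $x$ until the first time $t\ge0$ at which it lies in $\Gamma\cup(\mathbb C\setminus A_{1/2})$. Put $\chi(x)=\mathbb P_x(|X_t^*|<r_*)$.

A reversed backward path is a forward orbit. So Lemma B.2(b) gives $t\le q$, and Lemma B.2(a) gives $|X_t^*|=|x|+o(H)$. Hence $\chi=\mathbf 1_{\{|x|<r_*\}}$ outside $A_{1/4}$.

One step changes the modulus by at most $|\kappa|$, so $\psi=0$ outside $A_{1/2}$. On $A_{1/2}\setminus\Gamma$, the Markov property gives $\psi=0$. Finally, $\chi$ has compact support and $P^*$ preserves integrals, so $\int\psi=0$. ∎

**Lemma D.3.** *Outside a negligible event, $M>R^{2-\varepsilon}$ and $\tau\ge R^{3-2\varepsilon}$.*

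*Proof.* Let $\mu=R^{-2+\varepsilon}$ and $g(x)=\mathbb E_xe^{-\mu M}$. On $\mathbb D$ we have $Pg=e^{\mu\mathbf 1_{\Gamma_*}}g$. So on $\mathbb D$, with $f=g-Pg$,
$$
\Delta:=P(g^2)-g^2=\mathcal Vg+(e^{2\mu}-1)g^2\mathbf 1_{\Gamma_*}\ \ge\ \mathcal Vg+f^2 .
$$
Number the cells outwards by $j=1,\dots,\nu$. Let $m_j$ be the integral of $\Delta$ over cell $j$. Let $E_j$ be its integral over the disc bounded by the inner circle of that cell. Lemma D.2 and Proposition C.4 give
$$
E_j\le\int\chi_j\Delta=\int\psi_jg^2=\int\psi_j(g^2-\bar g_j^2)\le2\|g-\bar g_j\|_{\Gamma_j}\|g\|_{\Gamma_j}\le K\mu^{-1/2}m_j .
$$
Therefore $E_{j+1}\ge E_j+m_j\ge(1+\sqrt\mu/K)E_j$. Also $E_\nu\le CR^2$, because $\Delta\le1$. Since $\nu\sqrt\mu/K\ge R^{\varepsilon/2-o(1)}$, we conclude that $E_2\le\exp(-R^{\varepsilon/3})$ for large $k$.

A vertical translation by at most $2R$ maps $\mathcal B$ into the first section $\Gamma_1$. By Lemma C.1,
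$$
\int_{\mathcal B}g^2\le2\|g\|_{\Gamma_1}^2+CRE_2\le C(\mu^{-1}+R)E_2 .
$$
Since $\mathbb P_x(M\le1/\mu)\le e\,g(x)$, the event $M\le R^{2-\varepsilon}$ is negligible.

By Lemma B.2(a), a time interval of length $\Lambda\ell^{-9}$ contains at most $C$ visits to $\Gamma_*$. So $M\le C(1+\tau\ell^9/R)$, which gives the bound on $\tau$. ∎

### D.3. Visits to the sections expand the gradient

**Lemma D.4.** *Outside a negligible event, $|Y_n|>\exp(R^{2-2\varepsilon})$ at every time $n\le R^4$ by which $\Gamma_*$ has been visited at least $R^{2-\varepsilon}$ times.*

*Proof.* Let $t_0$ and $t_+$ be the first times $\ge0$ and $\ge1$, respectively, at which $Z_n\in\Gamma_*$. For $0\le\varphi\in L^2(\Gamma_*\times\mathbb C)$ and $0<\lambda<1$, set
$$
g(z)=\mathbb E_z[\lambda^{t_0}\varphi(Z_{t_0});\,t_0<\infty],\qquad\Pi_\lambda\varphi(z)=\mathbb E_z[\lambda^{t_+}\varphi(Z_{t_+});\,t_+<\infty],
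$$
where $\Pi_\lambda\varphi$ is regarded as a function on $\Gamma_*$. We have $g\in L^2$, since $g\le\sum_n\lambda^nP^n\varphi$. Outside $\Gamma_*$ we have $\lambda Pg=g$. On $\Gamma_*$ we have $g=\varphi$ and $\lambda Pg=\Pi_\lambda\varphi$. Therefore
$$
0\le\mathcal D(g)\le\|g\|^2-\|\lambda Pg\|^2=\|\varphi\|^2-\|\Pi_\lambda\varphi\|^2 .
$$
Proposition C.5 now gives
$$
\|\varphi\|^2\le K\big(\|\varphi\|^2-\|\Pi_\lambda\varphi\|^2+\|\varphi-\Pi_\lambda\varphi\|^2\big)=2K\big(\|\varphi\|^2-\langle\varphi,\Pi_\lambda\varphi\rangle\big).
$$
Let $\lambda\uparrow1$. The return operator $\Pi=\Pi_1$ is a positivity-preserving contraction. So for every complex $\varphi$,
$$
|\langle\varphi,\Pi\varphi\rangle|\le\langle|\varphi|,\Pi|\varphi|\rangle\le\Big(1-\frac1{2K}\Big)\|\varphi\|^2 .
$$
Berger's power inequality [17] implies that an operator with numerical radius at most $\varrho$ has $m$-th power of norm at most $2\varrho^m$. Thus $\|\Pi^m\|\le2e^{-m/(2K)}$.

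Put $m=\lceil R^{2-\varepsilon}\rceil$ and $\mathcal G=\sum_{0\le n\le R^4}P^n$. Since $|X_n|\le C(1+n)$, failure of the claim requires $Z_n$ to lie in
$$
U=\{|X|\le CR^4,\ |Y|\le\exp(R^{2-2\varepsilon})\}
$$
at some time between the $m$-th visit and $R^4$. By the strong Markov property, this has probability at most $\mathcal G\big[\mathbf 1_{\Gamma_*}\Pi^{m-1}(\mathbf 1_{\Gamma_*}\mathcal G\mathbf 1_U)\big](Z_0)$. The integral of this function over $\mathcal B\times\mathcal B$ is at most
$$
C\|\mathcal G\|^2\,\|\Pi^{m-1}\|\,|U|^{1/2}\le CR^{12}\exp\big(R^{2-2\varepsilon}-R^{2-\varepsilon-o(1)}\big),
$$
which is summable. ∎

### D.4. Conclusion

Combine Lemmas D.1, D.3 and D.4, and exhaust the plane by squares. For almost every $Z_0$, almost surely, the following hold at all large scales:
$$
R^{3-2\varepsilon}\le\tau\le R^{3+\varepsilon},\qquad\sum_{n<\tau}e^{-2|s_n|}\le2R^{2+\varepsilon},
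$$
$$
\log|Y_n|>R^{2-2\varepsilon}\quad\text{for }R^{3+\varepsilon}\le n\le R^4 .
$$

Given a large $N$, take the largest $k$ with $R_k^{3+\varepsilon}\le N$. Since $\log R_{k+1}/\log R_k\to1$, we have $R_k=N^{1/(3+\varepsilon)+o(1)}$ and $N\le R_k^4$. Hence
$$
\max_{n\le N}|X_n|\ge N^{\frac1{3+\varepsilon}+o(1)},\qquad\log|Y_N|\ge N^{\frac{2-2\varepsilon}{3+\varepsilon}+o(1)} .
$$
Next take the smallest $k$ with $R_k^{3-2\varepsilon}>N$. Then $N<\tau$, so
$$
\max_{n\le N}|X_n|\le N^{\frac1{3-2\varepsilon}+o(1)},\qquad\sum_{n\le N}e^{-2|s_n|}\le N^{\frac{2+\varepsilon}{3-2\varepsilon}+o(1)} .
$$
Finally, (3) and (4) give
$$
\log(1+|Y_N|)\le\log(1+|Y_0|)+C\sum_{n\le N}e^{-2|s_n|},
$$
which supplies the two remaining inequalities. Let $\varepsilon\to0$ along a sequence. This proves Proposition A.1 for almost every $Z_0$, and Lemma A.2 extends it to every $Z_0$ with $(Y_0,\eta)\neq(0,0)$. Theorem 3.1 follows. ∎

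## E. Proofs of Propositions 3.2–3.4

### E.1. On the loss gradient and proof of Proposition 3.2

In the fixed coordinates of Appendix A, the derivative of a neuron's state with respect to any trainable parameter solves (3) with $\eta=0$ and an added forcing term of size $O(n)$. It is therefore at most $CN^2\exp(C\sum_{n\le N}e^{-2|s_n|})$ up to time $N$. This gives all the upper bounds.

For the lower bounds, fix a neuron and condition on $\mathbf u_1,\dots,\mathbf u_{N-1}$. Put $t=\sigma(s_N+\xi_N)$. Then $y_N=a_0-h^2t$, where $a_0$ is determined by the past, and
$$
\partial_by_N=a_1-h^2a_2(1-t^2),\qquad a_1=2\cos\theta\,\partial_by_{N-1}-\partial_by_{N-2},\quad a_2=w\,\partial_by_{N-1}+1 .
$$
By Theorem 3.1, $|a_1|+|a_2|=\exp(N^{2/3+o(1)})$. Moreover,
$$
N\partial_b\mathcal E^{(N)}=(N-1)\partial_b\mathcal E^{(N-1)}+(a_0-\bar y_N-h^2t)\,\partial_by_N .
$$
Thus $\partial_by_N$ and $N\partial_b\mathcal E^{(N)}$ are polynomials in $t$ of degree at most three. The odd coefficients of the second are $-h^2$ times the even coefficients of the first. So each has a coefficient of size at least $c(|a_1|+|a_2|)$.

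By Remez's inequality, the set of $t\in[-1,1]$ where such a polynomial has modulus at most $\delta$ times that of its largest coefficient has measure at most $C\delta^{1/3}$. The conditional density of $t$ is at most $Ce^{2|s_N|}$. Take $\delta=N^{-6}e^{-6|s_N|}$, so that the conditional probability of this set is $O(N^{-2})$. By Borel–Cantelli, both polynomials eventually have modulus at least
$$
cN^{-6}e^{-6|s_N|}(|a_1|+|a_2|).
$$
Since $|s_N|\le N^{1/3+o(1)}$, this is $\exp(N^{2/3+o(1)})$. ∎

### E.2. On stacking and proof of Proposition 3.3

Tildes refer to the second-layer neuron, which also has the normal form (2). Its kicks are bounded, so $|\tilde X_n|\le C(1+n)$ and
$$
\tilde s_{n+j}=\operatorname{Re}(e^{ij\tilde\theta}\tilde X_n)+O(j).
$$
For almost every $\tilde\theta$, the first $m$ multiples of $\tilde\theta/2\pi$ have discrepancy $m^{-1+o(1)}$ [12]. In particular, for large $N$, the angles $j\tilde\theta$ with $j\le N^{3/5}$ are $N^{-1/2}$-dense modulo $2\pi$. So there is $n\in[N/2,N]$ with $|\tilde s_n|\le CN^{3/5}$.

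All first-layer states are at most $N^{1/3+o(1)}$. Hence at this time $\tilde\sigma':=\sigma'(\tilde s_n+\tilde\xi_n)\ge\exp(-CN^{3/5})$. Let $\tilde v\ne0$ be the connecting weight, and put $\delta_n=\partial_b\tilde y_n$. Differentiating the recursion gives
$$
\delta_n-(2\cos\tilde\theta-\tilde h^2\tilde w\tilde\sigma')\,\delta_{n-1}+\delta_{n-2}=-\tilde h^2\tilde\sigma'\,\tilde v\,\partial_by_n .
$$
By Proposition 3.2, the right side has modulus $\exp(N^{2/3+o(1)})$. The coefficients on the left are bounded, so one of $|\delta_{n-2}|,|\delta_{n-1}|,|\delta_n|$ is at least $\exp(N^{2/3-o(1)})$. ∎

### E.3. On invertibility and proof of Proposition 3.4

The first claim follows from Theorem 3.1, since $\det J_N=1$.

For the second, note that $T_\xi^{-1}x=e^{-i\theta}(x-i\kappa\sigma(\operatorname{Re}x+\xi))$. By (4), $T_{\xi_n}^{-1}$ has Lipschitz constant at most $1+Ce^{-2|s_n|}$ on the unit disc around $X_n$. As long as the reconstruction error stays below one, it is therefore at most
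$$
C(N+1)\exp\Big(-N^{2/3+\varepsilon}+C\sum_{n\le N}e^{-2|s_n|}\Big).
$$
This tends to zero by Theorem 3.1. By backward induction, for large $N$ the error never reaches one, so the bound holds at every step. ∎
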